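# Tight Worst-Case Noise Bounds for Locally Differentially Private Multi-Sensor Fusion Estimation With a Common Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Chen and Huang introduced a local differential privacy (LDP) requirement for multi-sensor fusion estimation. A single mechanism, shared by $L$ sensors, must make their $n$-dimensional Gaussian local estimates indistinguishable. The estimates have the same mean, and their covariances differ by at most $\Delta_2$ in spectral norm. The noise variance in their design has leading term $\zeta\Delta_2/\varepsilon$ with $\zeta>n/(2\delta)$. We determine the best worst-case coefficient $\zeta$ over all shared mechanisms, including nonlinear ones. For one release with $0<\varepsilon\le1$ and $0\le\delta\le\min\{\varepsilon^2,1/4\}$, it equals, up to universal constants,

$$\min\Big\{n,\ \sqrt{n\ell},\ \ell+L,\ \ell+\sqrt{\min\{n,L\}\,(1+|\ln(n/L)|)}\Big\},\qquad \ell=\ln(1/\delta).$$

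The last two terms are attained by noise that is Gaussian conditionally on a hidden random covariance. Ordinary Gaussian noise cannot attain them in general. For two sensors and $\ell\le n$, it needs a coefficient of order $\sqrt{n\ell}$, whereas order $\ell$ is optimal.

## 1 Introduction

In multi-sensor fusion estimation (MSFE), sensors send local state estimates (LSEs) to a fusion center over links that may be intercepted. Differentially private filtering usually hides a change in the mean of a transmitted signal [2, 3]. Yan, Chen and Huang [1] observed that unbiased LSEs all have the same mean, so only their error covariances tell the sensors apart. They defined LDP accordingly and proposed adding Gaussian noise of covariance $Q_aI_n$ at every sensor, where

$$Q_a\ge\frac{\zeta\Delta_2}{\varepsilon}-P_{\min},\qquad \zeta>\frac{\sqrt{(\delta+n)^2+8n\varepsilon\delta}}{2\delta}.\tag{1}$$

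The term $P_{\min}$ is a credit for the randomness already present in the LSEs.

Hiding which distribution produced an observation is also the aim of Pufferfish privacy [4], distribution privacy [5] and profile-based privacy [6]. In control, it has been approached by model randomization [7] and by sufficient conditions for Gaussian noise under Wasserstein adjacency [8]. The privacy loss between Gaussians with different covariances is analyzed in [9, 10]. That analysis already lowers $\zeta$ to order $\sqrt{n\ell}+\ell$, and we regard this bound as known. Private release of an empirical covariance matrix, as in [11], is a different problem, since the output is then the matrix itself.

Neither the coefficient in (1) nor its improvement depends on the number of sensors. To our knowledge, no lower bound over all mechanisms was available. The contributions of this paper, for one release and the budgets stated in the abstract, are as follows.

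1. For every family of covariances, we construct a shared additive noise whose coefficient is at most a constant times the displayed minimum. The noise has zero mean and isotropic covariance, so the fusion rule of [1] applies unchanged.
2. We prove a matching worst-case lower bound for every shared mechanism. For fixed $\delta>0$, the optimal coefficient has order $L$ when $L\le\ln n$, order $\sqrt{L\ln(en/L)}$ when $\ln n\le L\le n$, and order $\sqrt n$ when $L\ge n$. For $\delta=0$, it has order $n$ for every $L\ge2$.
3. We show that, in the worst case, Gaussian noise needs order $\sqrt{n\ell}$ for $\ell\le n$, whatever its covariance and even with two sensors.

Several ideas are borrowed. The multi-scale construction is modeled on Spencer's iteration in discrepancy theory [12], and it uses an exponential tilt as in [13]. The connection between discrepancy and private linear queries is developed in [14]. Our pure mechanism is a smoothed Euclidean $K$-norm density [15]. The lower bound combines Hunt–Stein averaging, group privacy [2], a volume argument as in [15], and correlation tests in the spirit of tracing attacks [16].

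Section 2 formulates the problem. Section 3 constructs the mechanisms, and Section 4 proves the lower bound. Section 5 evaluates some coefficients, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The density of $\mathcal N(0,T)$ is $\gamma_T$. The vector $\xi$ is standard Gaussian and independent of everything else, and $e_i$ is a coordinate vector. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 2 Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k}\qquad(i=1,\dots,L),$$

where $x_k\in\mathbb R^n$, $L\ge2$, and the noises are independent, white and Gaussian. Sensor $i$ runs a steady-state Kalman filter with error covariance $P_i\succ0$. Every family of positive definite matrices arises in this way: take $A=C_i=I_n$, process noise covariance $I_n$, and measurement noise covariances $(P_i^{-1}-(P_i+I_n)^{-1})^{-1}$.

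We study one release and drop the time index. We adopt the model used in the privacy proofs of [1], in which the LSE satisfies $\hat x_i\sim\mathcal N(x,P_i)$ for an unknown state $x$.

**Definition 2.1 (LDP).** A mechanism $M$ is a Markov kernel from $\mathbb R^n$ to $\mathbb R^n$, used by all sensors. It preserves $(\varepsilon,\delta)$-LDP if, for all $x,i,j$ and all Borel sets $S$,

$$\mathbb P(M(\hat x_i)\in S)\le e^\varepsilon\,\mathbb P(M(\hat x_j)\in S)+\delta.\tag{2}$$

**Definition 2.2 (Sensitivity and Noise Power).** Set

$$\Delta_2=\max_{i,j}\|P_i-P_j\|,\qquad Q(M)=\frac1n\sup_x\max_i\mathbb E\|M(\hat x_i)-\hat x_i\|^2.$$

Adding zero-mean noise of covariance $Q_aI_n$ gives $Q(M)=Q_a$. The problem is homogeneous in the covariances, so the best worst-case coefficient is

$$\zeta^*=\varepsilon\sup_{P_1,\dots,P_L:\ \Delta_2\le1}\ \inf_{M\text{ satisfying (2)}}Q(M).$$

Throughout the paper we assume

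$$0<\varepsilon\le1,\qquad 0\le\delta\le\min\{\varepsilon^2,1/4\}.\tag{3}$$

This range contains all budgets simulated in [1]. Put $\ell=\ln(1/\delta)\in(1,\infty]$ and

$$d=\min\{n,L\},\qquad\lambda=1+|\ln(n/L)|,\qquad\Phi=\min\{n,\ \sqrt{n\ell},\ \ell+L,\ \ell+\sqrt{d\lambda}\}.$$

Our goal is to prove $c\,\Phi\le\zeta^*\le C\,\Phi$.

**Remark 2.1.** As in [1], the mechanism may depend on the list $P_1,\dots,P_L$, but it is not told which sensor it serves. This restriction matters. If sensors may use different mechanisms, sensor $i$ can add $\mathcal N(0,P_1+\Delta_2I_n-P_i)$. This makes all output laws equal, with power at most $2\Delta_2$.

**Remark 2.2.** In [1], $P_{\min}=\min_i\|P_i\|$. For $n\ge2$, subtracting this quantity in (1) is not valid in general. The pair $\mathrm{diag}(b,\eta)$, $\mathrm{diag}(b,1)$ satisfies (1) with $Q_a=0$ for large $b$ and all $0<\eta<1$. Yet the second coordinate identifies the sensor with probability tending to one as $\eta\to0$. We therefore compare coefficients $\zeta$. Our mechanisms take no credit for intrinsic randomness, while our lower bound grants the full credit $P_{\min}$.

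**Remark 2.3.** Noise power controls the linear fusion error. Suppose the sensors add independent zero-mean noises of covariance $\Sigma_a$, and the fusion weights satisfy $\sum_iW_i=I_n$. The noise contributes $\sum_iW_i\Sigma_aW_i^{\mathrm T}\succeq\Sigma_a/L$ to the fused error covariance. Hence the optimal fused mean square error rises by at least $nQ(M)/L$.

## 3 Random-Covariance Mechanisms for LDP

In this section we rescale so that $\Delta_2=1$. All mechanisms have the form $M(\hat x)=\hat x+a$ with $a$ independent of $\hat x$, so it suffices to check (2) at $x=0$. For $g\in\mathbb R^L$, write

$$G(g)=\sum_{l=1}^Lg_l(P_l-P_1).$$

Then $G(g+e_i-e_j)=G(g)+P_i-P_j$. If the covariance of $a$ contains $G(g)$ for a hidden random $g$, a change of sensor can therefore be absorbed by a shift of $g$. The difficulty is to keep that covariance positive semidefinite at little cost.

We use the standard tail bound for Gaussian quadratic forms [17]. For symmetric $W$ and $y>0$,

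$$\mathbb P\big(\xi^{\mathrm T}W\xi-\operatorname{tr}W>2\sqrt y\,\|W\|_F+2y\|W\|\big)\le e^{-y}.\tag{4}$$

It follows from the bound $s^2\|W\|_F^2/(1-2s\|W\|)$ on the logarithmic moment generating function, valid for $0<s<1/(2\|W\|)$.

**Lemma 3.1 (Averaged Privacy Loss).** Let $q>0$ and $T\succeq(q/2)I_n$. Let $D$ be a random symmetric matrix with finitely many values and $\|D\|\le q/4$. With probability at least $1-e^{-y}$ over $z\sim\mathcal N(0,T)$,

$$\mathbb E_D\ln\frac{\gamma_T(z)}{\gamma_{T+D}(z)}\le\frac{8\,\mathbb E\|D\|_F^2+12y\,\mathbb E\|D\|^2}{q^2}+\frac{2\sqrt y\,\|\mathbb ED\|_F+2y\,\|\mathbb ED\|}{q}.$$

**Proof.** Write $z=T^{1/2}\xi$ and $F=T^{-1/2}DT^{-1/2}$, so that $\|F\|\le1/2$. The log-ratio equals

$$\tfrac12\ln\det(I+F)+\tfrac12\xi^{\mathrm T}\big((I+F)^{-1}-I\big)\xi\ \le\ \tfrac12\operatorname{tr}F-\tfrac12\xi^{\mathrm T}F\xi+\xi^{\mathrm T}F^2\xi.$$

Put $V=\mathbb EF^2$ and $W=V-\frac12\mathbb EF$. The average of the right side over $D$ is $\operatorname{tr}V+\xi^{\mathrm T}W\xi-\operatorname{tr}W$. Apply (4) together with $2\sqrt y\|V\|_F\le\operatorname{tr}V+y\|V\|$. This gives the bound

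$$2\operatorname{tr}V+3y\|V\|+\sqrt y\,\|\mathbb EF\|_F+y\|\mathbb EF\|.$$

The claim follows from $\|T^{-1}\|\le2/q$. ∎

The next lemma removes the few large eigenvalues of a matrix in a smooth way. Fix an odd, smooth, compactly supported function $\psi$ with $|\psi|\le2$ and $\psi(s)=s$ on $[-1,1]$.

**Lemma 3.2 (Smooth Spectral Clipping).** Let $\mu,r>0$, and let $p\ge\max\{2,\ln(n/r)\}$ be an even integer. For symmetric $G$, define

$$\tau(G)=\big(\mu^p+r^{-1}\operatorname{tr}G^p\big)^{1/p},\qquad\Psi(G)=\tau(G)\,\psi\big(G/\tau(G)\big).$$

(a) We have $\|\Psi(G)\|\le2\tau(G)$ and $\operatorname{rank}(G-\Psi(G))<r$.

(b) Let $\Xi$ be symmetric with $\|\Xi\|\le1$. The maps $u\mapsto\tau(G+u\Xi)$ and $u\mapsto\Psi(G+u\Xi)$ have first derivatives of norm at most $C$ and second derivatives of norm at most $Cp/\mu$.

(c) If $g$ has independent symmetric coordinates, then $\mathbb E\,\tau(G(g))\le\mu+e\sqrt{p\,\mathbb E\|g\|^2}$.

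**Proof.** (a) The norm bound follows from $|\psi|\le2$. Since $\operatorname{tr}G^p<r\tau^p$, fewer than $r$ eigenvalues lie outside $[-\tau,\tau]$. The others are unchanged by $\Psi$.

(b) It suffices to differentiate at $u=0$. For $j=1,2$, Hölder's inequality for Schatten norms gives

$$|(\tau^p)^{(j)}|\le p^jr^{-1}\operatorname{tr}|G|^{p-j}\le p^j(n/r)^{j/p}\tau^{p-j}\le(ep)^j\tau^{p-j}.$$

Hence $|\tau'|\le e$ and $|\tau''|\le2e^2p/\tau$.

Duhamel's formula gives $\|\partial_u^j\exp(\mathrm i\omega(G+u\Xi))\|\le|\omega|^j$. By Fourier inversion, every smooth compactly supported $\varphi$ therefore satisfies

$$\|\partial_u^j\varphi((G+u\Xi)/t)\|\le C_\varphi t^{-j}\qquad(j=0,1,2).$$

Let $f(t,u)=t\,\psi((G+u\Xi)/t)$. The matrices $\partial_tf$ and $t\,\partial_t^2f$ are the functions $\psi(s)-s\psi'(s)$ and $s^2\psi''(s)$ evaluated at $(G+u\Xi)/t$. So the first partial derivatives of $f$ have norm at most $C$, and the second have norm at most $C/t$. The chain rule with $t=\tau\ge\mu$ proves (b).

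(c) Condition on the absolute values of the coordinates, and expand $\operatorname{tr}G(g)^p$. Every monomial in $g$ has nonnegative expectation, and every trace in the expansion is at most $n$. By Khintchine's inequality, the conditional expectation is at most $n\,\mathbb E(\sum_lg_l)^p\le np^{p/2}\|g\|^p$. Now use Jensen's inequality and $(n/r)^{1/p}\le e$. ∎

We first attain the three simpler terms of $\Phi$. Part (b) below is the known Gaussian calculation.

**Theorem 3.1 (Single-Scale Mechanisms).** Let $\Delta_2=1$. Zero-mean additive noise of covariance $Q_aI_n$ can preserve:

(a) $(\varepsilon,0)$-LDP with $Q_a\le(2n+1)/\varepsilon$;

(b) $(\varepsilon,\delta)$-LDP with $Q_a=8\sqrt{n\ell}/\varepsilon$, if $\ell\le n$;

(c) $(\varepsilon,\delta)$-LDP with $Q_a=1+4(\ell+L)/\varepsilon$, if $\delta>0$. For $L=2$, the value $Q_a=1+\ell/\varepsilon$ suffices.

**Proof.** Fix $i,j$ and put $\Xi=P_i-P_j$.

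(a) Let $a$ have the hyperbolic density $f\propto e^{-V}$, where $V(z)=\sqrt{n^2+\varepsilon\|z\|^2}$. We have $\|\nabla V\|^2\le\varepsilon$ and $0\preceq\nabla^2V\preceq(\varepsilon/n)I_n$. Since $\nabla^2f=(\nabla V\nabla V^{\mathrm T}-\nabla^2V)f$, it follows that $|\operatorname{tr}(\Xi\nabla^2f)|\le2\varepsilon f$.

Put $f_s=f*\gamma_{P_j+s\Xi}$ for $s\in[0,1]$. The heat equation gives

$$|\partial_sf_s|=\tfrac12\big|\operatorname{tr}(\Xi\nabla^2f)*\gamma_{P_j+s\Xi}\big|\le\varepsilon f_s.$$

Thus $f_1\le e^\varepsilon f_0$, which is (2) with $\delta=0$.

Integration by parts gives $n=\mathbb E[a^{\mathrm T}\nabla V]=\mathbb E[V-n^2/V]$, so $\mathbb EV\le2n$. It also gives

$$\varepsilon\,\mathbb E\|a\|^2=\mathbb E[V\,a^{\mathrm T}\nabla V]=n\,\mathbb EV+n\le n(2n+1).$$

Rotational symmetry makes the covariance isotropic.

(b) Take $a\sim\mathcal N(0,qI_n)$ with $q=Q_a$. Apply Lemma 3.1 with $T=P_i+qI_n$, $D=-\Xi$ and $y=\ell$. With probability at least $1-\delta$, the privacy loss is at most $20n/q^2+4\sqrt{n\ell}/q\le\varepsilon$. This implies (2).

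(c) Put $q=Q_a$, and draw $g$ with density proportional to $e^{-\varepsilon\|g\|_1/2}$. Let $\Sigma(g)=qI_n+G(g)$ if $\|G(g)\|\le q$, and $\Sigma(g)=qI_n$ otherwise. Draw $a\sim\mathcal N(0,\Sigma(g))$. By symmetry, $a$ has covariance $qI_n$.

Since $\mathbb Ee^{\varepsilon\|g\|_1/4}=2^L$, we have $\|G(g)\|\le\|g\|_1\le q-1$ with probability at least $1-\delta$. On this event,

$$P_i+\Sigma(g)=P_j+\Sigma(g+e_i-e_j).$$

The shift changes the density of $g$ by a factor of at most $e^\varepsilon$, which proves (2).

For $L=2$, use a scalar $g$ with density proportional to $e^{-\varepsilon|g|}$ and the matrix $g(P_2-P_1)$. The same argument applies, because $\mathbb P(|g|>\ell/\varepsilon)=\delta$. ∎

Part (c) pays for the largest eigenvalue of $G(g)$. Clipping lowers this cost, but a shift of $g$ then leaves a low-rank error. We absorb that error with a second, sparser random matrix, clip that matrix as well, and continue.

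**Theorem 3.2 (Multi-Scale Mechanism).** Let $\Delta_2=1$, $\delta>0$ and $\lambda\le d$. There is a zero-mean additive noise of covariance $Q_aI_n$ that preserves $(\varepsilon,\delta)$-LDP, with

$$Q_a\le C(\ell+\sqrt{d\lambda})/\varepsilon.$$

**Proof.** *Step 1: parameters.* Let $\alpha\in(0,1]$, to be chosen last. No constant below depends on $\alpha$. Put

$$\sigma=\sqrt{d\lambda}/\alpha,\qquad H=\lceil2\lambda/\alpha\rceil,\qquad y=\ell+1.$$

Let $K\ge0$ be the least integer with $2^K\lambda\ge\ln d$. For $0\le k\le K$, define

$$\alpha_k=2^{-k}\alpha,\quad\mu_k=2^{-k}\sigma,\quad r_k=de^{-2^k\lambda},\quad p_k=2\lceil2^k\lambda\rceil,\quad h_k=4^kH.$$

There is one exception: if $L\le n$, set $h_0=1$. In either case, $h_k$ divides $h_{k+1}$.

Since $\ln(n/r_k)\le\lambda+2^k\lambda\le p_k$, Lemma 3.2 applies with parameters $(\mu_k,r_k,p_k)$ and defines maps $\tau_k,\Psi_k$. As $r_K\le1$, the map $\Psi_K$ is the identity.

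For $k<K$, put $\eta_k=h_{k+1}p_k/\mu_k$. Then $\eta_k\le C(2^k\lambda)^4/\sqrt d$ and $r_k>1$. The doubly exponential decay of $r_k$ gives

$$\sum_{k<K}\eta_k\le\sum_{k<K}\sqrt{r_k}\,\eta_k\le C,\qquad\sum_{k<K}\sqrt{r_kh_{k+1}}\le C\sqrt\alpha\,\sigma.\tag{5}$$

Moreover,

$$h_K\le3\cdot4^K\lambda/\alpha\le C\sigma.\tag{6}$$

For $K=0$, this follows from $\lambda\le d$. For $K\ge1$, it follows from $4^K\lambda\le4\ln^2d\le C\sqrt d$.

*Step 2: the noise.* The hidden variable is $\mathbf g=(g^0,\dots,g^K)$, with $g^k\in(h_k\mathbb Z)^L$. Define

$$\pi_0(\mathbf g)\propto\exp\Big(-\sum_k\alpha_k\|g^k\|_1\Big),\qquad\mathcal T(\mathbf g)=\sum_k\tau_k(G(g^k)),\qquad X(\mathbf g)=\sum_k\Psi_k(G(g^k)).$$

Under $\pi_0$, each coordinate of $g^k$ has variance

$$\frac{h_k^2}{2\sinh^2(\alpha_kh_k/2)}\le C\alpha_k^{-2}e^{-\alpha_kh_k/2}.$$

When $h_k=4^kH$, we use $\alpha_kh_k\ge2^{k+1}\lambda$ and $L\le de^\lambda$. In the exceptional case $h_0=1$, we use $L=d$. Both cases give

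$$\mathbb E_{\pi_0}\|g^k\|^2\le C\,4^k\alpha^{-2}d\,e^{-(2^k-1)\lambda}.$$

Summing Lemma 3.2(c) over $k$ yields $\mathbb E_{\pi_0}\mathcal T\le\kappa_0\sigma$ for a universal constant $\kappa_0\ge1$.

Let $\pi\propto\pi_0e^{-\alpha\mathcal T}$. By Jensen's inequality, its normalizing constant is at least $e^{-\alpha\kappa_0\sigma}$. Therefore

$$\pi(\mathcal T>\kappa_0\sigma+y/\alpha)\le e^{-y}.\tag{7}$$

Put $q=\kappa_1(\sigma+y/\alpha)$, where $\kappa_1\ge4\kappa_0$ is a universal constant fixed in Step 4. Set $\Sigma(\mathbf g)=qI_n+X(\mathbf g)$ if $\|X(\mathbf g)\|\le q$, and $\Sigma(\mathbf g)=qI_n$ otherwise.

The mechanism draws $\mathbf g\sim\pi$ and then $a\sim\mathcal N(0,\Sigma(\mathbf g))$. Since $\pi$ is even and $X$ is odd, $a$ has covariance $qI_n$.

*Step 3: a random shift.* Fix $i,j$ and put $\Xi=P_i-P_j$. For $U$ uniform on $[0,1]$, define

$$v_k=h_k\mathbf 1\{U\le1/h_k\}\quad(0\le k\le K),\qquad v_{K+1}=0,\qquad u_k=v_k-v_{k+1}.$$

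Then $u_k\in h_k\mathbb Z$, $\mathbb E|u_k|\le2$ and $\sum_ku_k=v_0$. Also, $v_0$ has mean $1$ and variance $h_0-1$. For $k<K$,

$$u_k\in\{0,\ h_k,\ h_k-h_{k+1}\},\qquad\mathbb Eu_k=0,\qquad\mathbb Eu_k^2\le h_{k+1}.$$

Obtain $\mathbf g'$ from $\mathbf g$ by adding $u_k(e_i-e_j)$ to each $g^k$. This adds $u_k\Xi$ to $G(g^k)$.

Apply Taylor's formula and Lemma 3.2(b) to each $\tau_k$. For $k<K$, the linear term has mean zero. For $k=K$, use only the first derivative bound. By (5), every $\mathbf g$ satisfies

$$\mathbb E_U\ln\frac{\pi(\mathbf g)}{\pi(\mathbf g')}\le\sum_k2\alpha_k\mathbb E|u_k|+C\alpha\Big(1+\sum_{k<K}\eta_k\Big)\le C\alpha.\tag{8}$$

*Step 4: the remaining change in covariance.* Put

$$R_k=u_k\Xi-\big[\Psi_k(G(g^k)+u_k\Xi)-\Psi_k(G(g^k))\big].$$

Then $R_K=0$, and

$$D:=\big[P_j+X(\mathbf g')\big]-\big[P_i+X(\mathbf g)\big]=(v_0-1)\Xi-\sum_{k<K}R_k.$$

The matrix $R_k$ is a difference of two values of $G\mapsto G-\Psi_k(G)$. For $k<K$, its mean over $U$ is a linear combination of three such values. Lemma 3.2 and Taylor's formula therefore give

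$$\operatorname{rank}R_k<2r_k,\quad\|R_k\|\le C|u_k|,\quad\operatorname{rank}\mathbb ER_k<3r_k,\quad\|\mathbb ER_k\|\le C\eta_k.$$

We also have $(h_0-1)n\le3\alpha\sigma^2$, because either $h_0=1$ or $n=d$. Minkowski's inequality, (5) and (6) now yield

$$\|D\|\le C\sigma,\qquad\mathbb E\|D\|^2\le Ch_K\le C\sigma,\qquad\mathbb E\|D\|_F^2\le C\alpha\sigma^2,\qquad\|\mathbb ED\|_F\le C.\tag{9}$$

Fix $\kappa_1$ so large that $\max\{1,\|D\|\}\le q/4$ always holds.

*Step 5: privacy.* Suppose $\mathcal T(\mathbf g)\le\kappa_0\sigma+y/\alpha$. Then $\|X(\mathbf g)\|\le q/2$, and hence $\|X(\mathbf g')\|\le q$. Consequently $T=P_i+\Sigma(\mathbf g)$ satisfies $T\succeq(q/2)I_n$ and $T+D=P_j+\Sigma(\mathbf g')$.

By (9), the bound in Lemma 3.1 is at most

$$C\big(\alpha\sigma^2/q^2+y\sigma/q^2+y/q\big)\le C\alpha.$$

Combine this with (7) and (8). Under the joint law of $\mathbf g$ and the output $z$ of sensor $i$, outside an event of probability at most $2e^{-y}\le\delta$,

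$$\mathbb E_U\ln\frac{\pi(\mathbf g)\,\gamma_{P_i+\Sigma(\mathbf g)}(z)}{\pi(\mathbf g')\,\gamma_{P_j+\Sigma(\mathbf g')}(z)}\le\kappa_2\alpha,$$

where $\kappa_2\ge1$ is universal. Choose $\alpha=\varepsilon/\kappa_2$. Outside the same event, Jensen's inequality gives

$$\pi(\mathbf g)\,\gamma_{P_i+\Sigma(\mathbf g)}(z)\le e^\varepsilon\,\mathbb E_U\big[\pi(\mathbf g')\,\gamma_{P_j+\Sigma(\mathbf g')}(z)\big].$$

For each value of $U$, the map $\mathbf g\mapsto\mathbf g'$ is a bijection of the lattice. Summing over $\mathbf g$ and integrating over $z\in S$ proves (2). Finally, $Q_a=q\le C(\ell+\sqrt{d\lambda})/\varepsilon$. ∎

**Corollary 3.1 (Upper Bound).** Under (3), every family $P_1,\dots,P_L\succ0$ admits a zero-mean additive noise of covariance $Q_aI_n$ that preserves $(\varepsilon,\delta)$-LDP, with $Q_a\le C\Phi\Delta_2/\varepsilon$.

**Proof.** If $\Delta_2=0$, no noise is needed. Otherwise rescale and take the best mechanism from Theorems 3.1 and 3.2. The excluded cases do not affect the minimum. If $\ell>n$, then $\sqrt{n\ell}>n$. If $\lambda>d$, then $\ell+\sqrt{d\lambda}\ge\min\{n,\ell+L\}$. If $\delta=0$, then $\Phi=n$. ∎

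## 4 Lower Bound for LDP

We first reduce arbitrary mechanisms to additive ones. We then enlarge the covariance differences and construct tests that identify the sensor whenever the noise is too weak. We may assume $Q(M)<\infty$.

**Lemma 4.1 (Reduction to Additive Noise).** If $M$ satisfies (2), then so does some additive mechanism whose noise $a$ has $\mathbb E\|a\|^2\le nQ(M)$.

**Proof.** Let $X\sim\mathcal N(0,\rho I_n)$ and $Z_i\sim\mathcal N(0,P_i)$ be independent, and put $Y_i=X+Z_i$. Let $\mu_\rho$ be the law of $M(Y_1)-Y_1$. Its second moment is at most $nQ(M)$.

Let $\nu_{i,\rho}$ be the law of

$$M(Y_i)-X=Z_i+(M(Y_i)-Y_i).$$

Applying (2) to $x+S$ and averaging over $x$ gives $\nu_{i,\rho}(S)\le e^\varepsilon\nu_{j,\rho}(S)+\delta$.

Given $Z_i=z$, the law of $Y_i$ is $\mathcal N(z,\rho I_n)$. Its total variation distance from the unconditional law of $Y_1$ tends to zero as $\rho\to\infty$. By dominated convergence, the total variation distance between $\nu_{i,\rho}$ and $\mu_\rho*\mathcal N(0,P_i)$ also tends to zero.

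The moment bound gives a weak subsequential limit $\mu$ of $\mu_\rho$, with second moment at most $nQ(M)$. For every Borel $S$, the map $a\mapsto\mathcal N(a,P_i)(S)$ is bounded and continuous. Hence the inequalities pass to the laws $\mu*\mathcal N(0,P_i)$. ∎

Given $\Delta>0$ and $P_{\min}>0$, our hard families have the form

$$P_i=P_{\min}I_n+\Delta\Pi_i,\qquad\Pi_1=0,\tag{10}$$

where each $\Pi_i$ is a diagonal matrix with entries in $\{0,1\}$. They satisfy $\Delta_2\le\Delta$ and $\min_i\|P_i\|=P_{\min}$.

**Lemma 4.2 (Group Privacy for Covariances).** Let $M$ satisfy (2) for the family (10), and let $t\in[1,\ell]$ be finite. Put

$$Q=\frac{8\varepsilon}{t\Delta}\big(Q(M)+P_{\min}\big).\tag{11}$$

There is a random vector $a$ with $\mathbb E\|a\|^2\le nQ$ such that, for all $i,j,S$,

$$\mathbb P(a+\Pi_i\xi\in S)\le e^{2t}\,\mathbb P(a+\Pi_j\xi\in S)+\tfrac12.\tag{12}$$

If $M$ adds Gaussian noise, then $a$ can be taken Gaussian.

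**Proof.** Take the noise from Lemma 4.1, or the noise of $M$ itself if $M$ is additive. Add an independent $\mathcal N(0,P_{\min}I_n)$ vector, and call the sum $a_1$. The laws of $a_1+\sqrt\Delta\,\Pi_i\xi$ satisfy the inequalities (2).

Let $N=\lceil t/(8\varepsilon)\rceil$. The inequality for the pair $(i,j)$ survives convolution with $\mathcal N(0,\,l\Delta\Pi_i+(N-1-l)\Delta\Pi_j)$, for $l=0,\dots,N-1$. Chain these $N$ inequalities. The result compares $a_1+\sqrt{N\Delta}\,\Pi_i\xi$ with $a_1+\sqrt{N\Delta}\,\Pi_j\xi$, with multiplicative factor $e^{N\varepsilon}\le e^{2t}$.

The additive term is zero if $\delta=0$. Otherwise, by (3), it is at most

$$N\delta e^{(N-1)\varepsilon}\le\Big(1+\frac{\ell}{8\varepsilon}\Big)\delta e^{\ell/8}\le\delta^{7/8}+\frac\ell8e^{-3\ell/8}\le4^{-7/8}+\frac1{3e}<\frac12.$$

Take $a=a_1/\sqrt{N\Delta}$. ∎

**Lemma 4.3 (Balanced Signs).** Let $1\le k'\le k$ and $1\le J'\le J$ be integers, and let $\theta>0$ satisfy

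$$\theta^2\ge4\Big(\frac{\ln(ek/k')}{J'}+\frac{\ln(eJ/J')}{k'}\Big).\tag{13}$$

There is a $k\times J$ sign matrix $(s_{bj})$ with the following property. For every $w\in[0,1]^k$ with $\sum_bw_b\ge k'$, each of the two inequalities

$$\pm\sum_bs_{bj}w_b>\theta\sum_bw_b$$

holds for fewer than $J'$ columns $j$.

**Proof.** Choose independent uniform signs. By Hoeffding's inequality, the probability that some $k'\times J'$ submatrix has entry sum exceeding $\theta k'J'$ in absolute value is at most

$$2\binom k{k'}\binom J{J'}e^{-\theta^2k'J'/2}\le2e^{-2}<1.$$

Fix a matrix with no such submatrix. The vector $k'w/\sum_bw_b$ lies in $[0,1]^k$ and has coordinate sum $k'$. It is therefore a convex combination of indicators of $k'$-element sets. If one of the inequalities held for $J'$ columns, summing over those columns would contradict the choice of the matrix. ∎

**Theorem 4.1 (Lower Bound for All Mechanisms).** Assume (3). For all $n\ge1$, $L\ge2$, $\Delta>0$ and $P_{\min}>0$, there is a family (10) for which every mechanism preserving $(\varepsilon,\delta)$-LDP satisfies

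$$Q(M)\ge\frac{c\,\Phi\Delta}{\varepsilon}-P_{\min}.$$

**Proof.** Write $\zeta(M)=\varepsilon(Q(M)+P_{\min})/\Delta$. By (11), $\zeta(M)=tQ/8$. We construct two families and use whichever gives the larger bound.

*Step 1: a volume bound.* Take $\Pi_2=\dots=\Pi_L=I_n$ and $t=\min\{n,\ell\}$. Let $S=\{z:\|z\|^2\le4nQ\}$. Markov's inequality gives $\mathbb P(a\in S)\ge3/4$, whereas

$$\mathbb P(a+\xi\in S)\le(2\pi)^{-n/2}\operatorname{vol}(S)\le(4eQ)^{n/2}.$$

By (12), $(4e^5Q)^{n/2}\ge1/4$, so $Q\ge1/(64e^5)$. Hence

$$\zeta(M)\ge c\min\{n,\ell\}.\tag{14}$$

*Step 2: a block family and its tests.* Let $m\ge1$ be an integer and let $t\in[1,\ell]$. Suppose that

$$\theta:=20\sqrt{\frac{me^{2t}}L+\frac{te^{2m}}n}\le\frac1{200}.\tag{15}$$

We will construct a family for which

$$\zeta(M)\ge c\,mt/\theta.\tag{16}$$

Put

$$k=\lfloor n/m\rfloor,\qquad J=L-1,\qquad k'=\lfloor ke^{-m}/4\rfloor,\qquad J'=\lfloor Je^{-2t}/4\rfloor.$$

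By (15), all the numbers being rounded are at least one. Therefore

$$k\ge\frac n{2m},\qquad k'\ge\frac{ke^{-m}}8\ge\frac{ne^{-2m}}{16},\qquad J'\ge\frac{Je^{-2t}}8\ge\frac{Le^{-2t}}{16}.$$

In particular, $\ln(ek/k')\le5m$ and $\ln(eJ/J')\le6t$, so (13) holds. Take the signs from Lemma 4.3, with columns indexed by $j=2,\dots,L$.

Split the first $km$ coordinates of $z\in\mathbb R^n$ into blocks $z_1,\dots,z_k\in\mathbb R^m$. Let $\Pi_j$ project onto the blocks with $s_{bj}=-1$.

Define $\beta$ by $\beta+1=m/(80\theta)$. Then $\beta\ge m/(160\theta)\ge m$. Put

$$\phi(z_b)=e^{-\|z_b\|^2/(2\beta)},\qquad Y_j^\pm(z)=\sum_{b:\,s_{bj}=\pm1}\phi(z_b),$$

$$S_j=\big\{z:\ Y_j^+(z)\ge k',\ \ (1-\theta)Y_j^+(z)>(1+\theta)Y_j^-(z)\big\}.$$

The test $S_j$ asks whether the low-energy blocks are concentrated where sensor $j$ is accurate. By Lemma 4.3, each $z$ belongs to fewer than $J'$ of these sets. Averaging (12) over $j$, with sensor 1 on the right side, gives

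$$\frac1J\sum_{j=2}^L\mathbb P(a+\Pi_j\xi\in S_j)\le e^{2t}\frac{J'}J+\frac12\le\frac34.\tag{17}$$

*Step 3: the tests succeed against weak noise.* Suppose $Q\le\beta/64$. With probability at least $15/16$, we have $\|a\|^2\le16nQ\le km\beta/2$. Fix such a value of $a$, and put

$$w_b=\phi(a_b),\qquad w_b'=\mathbb E_\xi\,\phi(a_b+\xi_b)=(1+1/\beta)^{-m/2}\,w_b^{\beta/(\beta+1)}.$$

Let $W=\sum_bw_b$ and $W'=\sum_bw_b'$. Convexity of the exponential gives $W\ge ke^{-m/4}\ge4k'$. Also, $W'\ge e^{-m/(2\beta)}W\ge k'$.

By concavity of $w\mapsto w^{\beta/(\beta+1)}$ and the inequality $\ln(1+1/\beta)\ge1/(\beta+1)$,

$$\frac{W'}W\le(1+1/\beta)^{-m/2}\Big(\frac kW\Big)^{1/(\beta+1)}\le e^{-m/(4(\beta+1))}=e^{-20\theta}\le1-10\theta.$$

Apply Lemma 4.3 to $w$ and to $w'$. For all but at most $2J'$ indices $j$, the vector $z=a+\Pi_j\xi$ satisfies

$$Y_j^+(z)\ge(1-\theta)W/2,\qquad\mathbb E_\xi Y_j^-(z)\le(1+\theta)W'/2\le(1-9\theta)W/2.$$

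Here $Y_j^+(z)$ does not depend on $\xi$. The variable $Y_j^-(z)$ is a sum of independent variables in $[0,1]$, so its variance is at most $W'\le W$.

By (13), $W\ge k'\ge4/\theta^2$, and thus $4\sqrt W\le2\theta W$. Chebyshev's inequality gives $Y_j^-(z)\le(1-5\theta)W/2$ with probability at least $15/16$. In that case $z\in S_j$, because $Y_j^+(z)\ge W/4\ge k'$ and $(1-\theta)^2>(1+\theta)(1-5\theta)$.

The left side of (17) is therefore at least

$$(15/16)^2(1-2J'/J)\ge(15/16)^2(1-e^{-2}/2)>3/4.$$

This contradiction shows that $Q>\beta/64\ge cm/\theta$, which proves (16).

*Step 4: choice of parameters.* Let $\kappa>0$ be a sufficiently small universal constant, and first suppose $d\ge1/\kappa$.

If $L\le n$, take $t=1$ and $m=\lceil\min\{\lambda/2,\kappa L\}\rceil$. Then $e^{2m}\le e^3n/L$, so $\theta^2\le Cm/L\le2C\kappa$ and (15) holds. By (16),

$$\zeta(M)\ge c\sqrt{mL}\ge c\,\Gamma,\qquad\Gamma:=\min\{L,\sqrt{L\lambda}\}.$$

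If $L>n$, take $m=1$ and $t=\min\{(\lambda+1)/2,\ \kappa n,\ \ell\}$. Then $e^{2t}\le e^2L/n$, so $\theta^2\le Ct/n\le C\kappa$ and (15) holds. By (16),

$$\zeta(M)\ge c\sqrt{nt}\ge c\,\Gamma,\qquad\Gamma:=\min\{n,\sqrt{n\ell},\sqrt{n\lambda}\}.$$

If $d<1/\kappa$, then $\Gamma\le d$ is bounded, and (14) already gives $\zeta(M)\ge c\,\Gamma$.

In all cases, $\Phi\le\min\{n,\ell\}+\Gamma$. Hence one of the two families forces $\zeta(M)\ge c\,\Phi$. ∎

**Corollary 4.1 (Optimal Coefficient).** Under (3), for all $n\ge1$ and $L\ge2$,

$$c\,\Phi\le\zeta^*\le C\,\Phi.$$

**Proof.** The upper bound is Corollary 3.1. For the lower bound, take $\Delta=1$ and let $P_{\min}\to0$ in Theorem 4.1. ∎

**Corollary 4.2 (Limit of Gaussian Noise).** Assume (3) and $\ell\le n$. Let $P_1=P_{\min}I_n$ and $P_2=(P_{\min}+\Delta)I_n$. Every additive Gaussian mechanism that preserves $(\varepsilon,\delta)$-LDP, whatever its covariance, satisfies

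$$Q(M)\ge c\sqrt{n\ell}\,\Delta/\varepsilon-P_{\min}.$$

**Proof.** For $n<64$, this follows from (14). Otherwise apply Lemma 4.2 with $t=\ell$, and center the Gaussian vector $a$. At least $n'=\lceil n/2\rceil$ eigenvalues of its covariance are at most $2Q$. Project onto $n'$ corresponding eigenvectors, and add independent noise to raise these variances to $2Q$. Then (12) holds between $\mathcal N(0,(2Q+1)I_{n'})$ and $\mathcal N(0,2QI_{n'})$.

Put $y=2\ell+2$. Under the first law, Chebyshev's inequality gives $\|z\|^2\ge(2Q+1)(n'-\sqrt{8n'})$ with probability at least $3/4$. Under the second law, (4) gives $\|z\|^2>2Q(n'+2\sqrt{n'y}+2y)$ with probability at most $e^{-y}$.

Since $e^{2\ell-y}+1/2<3/4$, the first threshold cannot exceed the second. Hence $n'-\sqrt{8n'}\le CQ\sqrt{n\ell}$, so $Q\ge c\sqrt{n/\ell}$. Now use (11). ∎

## 5 Numerical Examples

The table evaluates closed-form coefficients $\zeta$ for $L=2$ and $\varepsilon=0.9$. No simulation is involved, and the credit $P_{\min}$ in (1) is left out (see Remark 2.2). The first two rows use the dimension and two of the budget pairs from the tracking example in [1].

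| $n$ | $\delta$ | Coefficient in (1) | Theorem 3.1(a): $2n+1$ | Theorem 3.1(c): $\varepsilon+\ell$ |
|---|---|---|---|---|
| 2 | 0.2 | 6.95 | 5 | 2.51 |
| 2 | 0.1 | 12.09 | 5 | 3.20 |
| 2 | 0.001 | 1002 | 5 | 7.81 |
| 100 | 0.001 | 50002 | 201 | 7.81 |

The mechanism of Theorem 3.1(a) achieves its coefficient with $\delta=0$. The coefficient of Theorem 3.1(c) does not grow with the state dimension.

## 6 Conclusion

We determined, up to universal constants, the worst-case noise power that a shared mechanism needs to make one release of Gaussian LSEs locally differentially private, for all budgets in (3). The coefficient of order $n/\delta$ in [1] can be lowered to order $\Phi$, and no shared mechanism does better on every family of covariances. With few sensors in high dimension, reaching this order requires non-Gaussian noise.

We did not optimize the constants or address efficient sampling of the multi-scale noise. The optimal power for an individual family of covariances also remains to be determined.

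## References

[1] X. Yan, B. Chen, H. Huang. Locally differentially private multi-sensor fusion estimation with system intrinsic randomness. arXiv:2508.15175, 2025.

[2] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[3] J. Le Ny, G. J. Pappas. Differentially private filtering. *IEEE Transactions on Automatic Control*, 59(2), 2014.

[4] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 39(1), 2014.

[5] Y. Kawamoto, T. Murakami. Local obfuscation mechanisms for hiding probability distributions. arXiv:1812.00939.

[6] J. Geumlek, K. Chaudhuri. Profile-based privacy for locally private computations. arXiv:1903.09084.

[7] E. Nekouei, H. Sandberg, M. Skoglund, K. H. Johansson. A model randomization approach to statistical parameter privacy. *IEEE Transactions on Automatic Control*, 68(2), 2023.

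[8] L. Liu, Y. Kawano, M. Cao. Privacy preservation for statistical input in dynamical systems. arXiv:2503.23903.

[9] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.

[10] D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: Efficient, robust, and optimal. *STOC*, 2023.

[11] T. d'Orsi, G. Novikov. On purely private covariance estimation. arXiv:2510.26717.

[12] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2), 1985.

[13] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

[15] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

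[16] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Chapter 2. Oxford University Press, 2013.
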